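# Group Distributionally Robust Optimization over Decentralized Networks with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex stochastic group distributionally robust optimization (GDRO), in which $m$ networked workers minimize the largest of their risks. Bai et al. (2026a) give every worker an $\varepsilon$-optimal model using $O(\varepsilon^{-2}\log m)$ samples per worker and $O(\varepsilon^{-2}\rho^{-1/2}\log^2 m)$ communication rounds, where $\rho$ is the spectral gap. We keep their assumptions and sample complexity, and reduce the number of rounds to the optimal order. With gossip, $\tilde O(\varepsilon^{-1}\rho^{-1/2})$ rounds suffice, and compressed gossip enjoys the same quadratic saving in $1/\varepsilon$. With aggregation along a spanning tree, $O(H(\varepsilon^{-1}+\log^8m))$ rounds suffice in expectation on any graph of diameter $H$. Each message holds one model-sized vector and $O(1)$ scalars. We also show that, on every graph, randomized first-order algorithms need $\Omega(H/\varepsilon)$ rounds in high dimension, even when assisted by a lightweight server. The round complexity is therefore $\Theta(H/\varepsilon)$ once $1/\varepsilon$ exceeds a polylogarithm of $m$.

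## 1 Introduction

In decentralized learning, workers with different data distributions train a model by talking to their neighbors. A model with small average risk may still serve some of them badly. GDRO (Mohri et al., 2019; Sagawa et al., 2020) addresses this by solving

$$
\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{\phi(w,q)=\sum_{i=1}^m q_iR_i(w)\Big\},\qquad R_i(w)=\mathbb E_{z\sim\mathcal P_i}[\ell(w;z)],\tag{1}
$$

where $\mathcal W\subset\mathbb R^d$, $\Delta_m$ is the simplex, and only worker $i$ can sample from $\mathcal P_i$.

Bai et al. (2026a) recently proved per-worker guarantees for (1), both with a lightweight server (SemiDec) and without one (Dec). Their error after $T$ samples per worker is $O(\sqrt{(\log m)/T})$, which matches the centralized rate. However, they run a consensus routine after every sample, so communication also grows as $\varepsilon^{-2}$. For the average risk, local updates bring communication down to order $\varepsilon^{-1}$ (Scaman et al., 2018; Lan et al., 2020). Those analyses rely on fixed worker weights. In GDRO the weights move, depend on noisy losses, and may concentrate on a single worker.

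In this paper, each worker summarizes a whole batch of local steps by one affine function. This function is a lower bound on the worker's risk up to noise, and its quality can be analyzed without reference to the weights. The network then plays a game on these affine functions. A plain extragradient step for this game loses a factor $\sqrt{\log m}$. We remove that factor with a quasi-Newton step, using the fact that the relevant Jacobians have small trace and change slowly.

Our contributions are as follows, and Table 1 compares the rates.

- We develop a modular framework with local updates (Theorem 1). With accelerated gossip (AG) or Choco-gossip (CG), it improves the round complexity of Bai et al. from order $\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-1})$ (Theorem 2). No smoothness is assumed.
- We give a spanning-tree instantiation whose leading term is $O(H/\varepsilon)$, with no further dependence on $m$ (Theorem 3).
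- We prove a matching lower bound on every graph, for both SemiDec and Dec (Theorem 4).

**Table 1.** Rounds needed for error $\varepsilon$, with the domain size and Lipschitz constant fixed. All upper bounds use $O(\varepsilon^{-2}\log m)$ samples per worker. The compression parameter is $\delta$.

| Result | Aggregation | Communication rounds |
|---|---|---|
| Bai et al. (2026a) | AG | $O\big(\log^2m/(\varepsilon^2\sqrt\rho)\big)$ |
| Bai et al. (2026a) | CG | $O\big(\log^2m/(\varepsilon^2\delta\rho^2)\big)$ |
| Theorem 2 | AG | $O\big(\sqrt{\log m}\,\log(m/\varepsilon)/(\varepsilon\sqrt\rho)\big)$ |
| Theorem 2 | CG | $O\big(\sqrt{\log m}\,\log(m/\varepsilon)/(\varepsilon\delta\rho^2)\big)$ |
| Theorem 3 | tree | $O\big(H\min\{\sqrt{\log m}/\varepsilon,\ 1/\varepsilon+\log^8m\}\big)$ |
| Theorem 4 | any | $\Omega(H/\varepsilon)$ |

## 2 Related Work

**Decentralized minimax optimization.** Kuruzov et al. (2022) and Divilkovskiy and Gasnikov (2026) solve averages of nonsmooth convex-concave functions with $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ oracle calls per node. Writing (1) as an average requires the local functions $mq_iR_i(w)$, whose Lipschitz constants grow with $m$. A direct application therefore loses polynomial factors of $m$ in both resources. Srivastava et al. (2011) minimize a maximum of convex functions by a penalized subgradient method, and Luo et al. (2026) find stationary points in the smooth nonconvex case.

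**Group distributionally robust optimization.** Centralized GDRO can be solved with $O(m\varepsilon^{-2}\log m)$ samples (Haghtalab et al., 2022; Zhang et al., 2023), and $\Omega(m\varepsilon^{-2})$ are needed (Soma et al., 2022). With a server, Deng et al. (2020) obtain error $T^{-3/8}$ from $T^{3/4}$ rounds, which again amounts to $\varepsilon^{-2}$ rounds. Yu et al. (2023) treat smooth strongly convex risks.

The methods closest to ours are those of Zhang et al. (2021) and Lan and Zhang (2023). Both update affine models, weights and decisions in turn, and the latter attains the optimal $O(1/\varepsilon)$ rounds on a star. Their nonsmooth results are deterministic and require exact proximal maps for structured losses. The server of Lan and Zhang also collects all $m$ affine models. We have only a stochastic first-order oracle, and each edge carries one vector per round.

**Techniques we build on.** Our local routine combines communication sliding (Lan et al., 2020), drift correction (Karimireddy et al., 2020), and the constraint reduction of Cutkosky and Orabona (2018). Penalizing an expert for its own movement follows Zhao et al. (2024). Noise is absorbed into a KL term as in Bai et al. (2026b).

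Our acceptance test is that of Solodov and Svaiter (1999). Learning a matrix from rejected steps is due to Jiang et al. (2023) and Jiang and Mokhtari (2023), and Karmarkar et al. (2025) use a related idea for matrix games. The lower bound adapts the split chains of Arjevani and Shamir (2015) and Scaman et al. (2018), together with the random rotations of Woodworth and Srebro (2016).

## 3 Preliminaries

Throughout, $m\ge2$, $\Lambda=1+\ln m$, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto $\mathcal W$. Fix a solution $w^*$ of (1) with value $R^*$, and define $\varepsilon_\phi(w)=\max_iR_i(w)-R^*$. Our assumptions are those of Bai et al. (2026a).

**Assumption 1.** The set $\mathcal W$ is compact and convex, and some closed $1$-strongly convex function on it varies by at most $D^2$.

Let $v_0$ minimize this function. Then $\|w-v_0\|^2\le2D^2$ on $\mathcal W$.

**Assumption 2.** Each $R_i$ is convex, and $\mathbb E_{z\sim\mathcal P_i}\nabla\ell(w;z)=\nabla R_i(w)$. Moreover, $0\le\ell(w;z)\le1$ and $\|\nabla\ell(w;z)\|\le G$ for all $w\in\mathcal W$ and all $z$.

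An oracle call by worker $i$ at $w\in\mathcal W$ returns $\ell(w;z)$ and $\nabla\ell(w;z)$ for a fresh $z\sim\mathcal P_i$. We set $\sigma=1$ if every $\ell(\cdot;z)$ is convex, and $\sigma=1+6DG$ otherwise.

**Communication network.** The workers form a fixed connected undirected graph of diameter $H$. In one round, every worker may send a message to each neighbor. Gossip uses a symmetric stochastic matrix $P$ supported on the graph, with spectral gap $\rho$.

**Consensus routine.** A routine has *mixing time* $\tau\ge1$ if, on any inputs $x^{(i)}$ with mean $\bar x$, its outputs after $L$ rounds satisfy

$$
\mathbb E\sum_i\|x^{(i)}_{\rm out}-\bar x\|^2\le14e^{-L/\tau}\sum_i\|x^{(i)}\|^2.\tag{2}
$$

AG with $P\succeq0$ has $\tau=O(1/\sqrt\rho)$ (Liu and Morse, 2011; Ye et al., 2023). Consider also a compressor with $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$. With this compressor and zero initial auxiliary states, CG has $\tau=O(1/(\delta\rho^2))$ (Koloskova et al., 2019). Both facts follow from the contraction bounds restated in Lemmas 1 and 2 of Bai et al. (2026a).

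## 4 Decentralized GDRO with Local Updates

Our algorithms need no server, so they apply to both SemiDec and Dec. They run for $K$ phases, and each worker draws $B$ samples per phase.

### 4.1 Error Decomposition

In phase $k$, worker $j$ builds an affine function $h_k^{(j)}$ with slope $a_k^{(j)}$. The network then selects $w_k\in\mathcal W$ and $q_k\in\Delta_m$. Put
$$b_k=\sum_jq_{k,j}a_k^{(j)},\qquad \bar w=\frac1K\sum_{k=1}^Kw_k.$$
If $i$ maximizes $R_i(\bar w)$, then

$$
\begin{aligned}
K\varepsilon_\phi(\bar w)={}&\underbrace{KR_i(\bar w)-\sum_kh_k^{(i)}(w_k)}_{\mathcal R_h}
+\underbrace{\sum_k\Big(h_k^{(i)}(w_k)-\sum_jq_{k,j}h_k^{(j)}(w_k)\Big)}_{\mathcal R_q}\\
&+\underbrace{\sum_k\langle b_k,w_k-w^*\rangle}_{\mathcal R_w}
+\underbrace{\sum_k\Big(\sum_jq_{k,j}h_k^{(j)}(w^*)-R^*\Big)}_{\mathcal R_*}.
\end{aligned}\tag{3}
$$

**Analysis of $\mathcal R_h$ and $\mathcal R_*$.** The term $\mathcal R_h$ involves one worker and no weights, so a local potential telescopes however $q_k$ moves. The term $\mathcal R_*$ does involve the weights. It needs no telescoping, because each $h_k^{(j)}(w^*)$ is at most $R_j(w^*)$ plus noise.

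**Analysis of $\mathcal R_q$ and $\mathcal R_w$.** These are regrets on affine functions. Both players move after the functions have been built, so their regret bounds contain negative movement terms. These terms pay for the noise, and for the fact that workers build $h_k^{(j)}$ before $w_k$ is known.

### 4.2 Framework Design and Instantiation

Fix $0<\varepsilon\le\min\{1,DG\}$ and $\theta\in\{1,\sqrt\Lambda\}$, and set

$$
K=\Big\lceil\frac{64\theta DG}{\varepsilon}\Big\rceil,\quad
B=\Big\lceil\frac K{\theta^2}\Big(1+\frac{\sigma^2\Lambda}{D^2G^2}\Big)\Big\rceil,\quad
\lambda=\frac D{\theta G},\quad\eta=\frac\lambda{40},\quad\mu=\frac{\theta DG}\Lambda.\tag{4}
$$

For either value of $\theta$, the number of samples per worker is

$$
T=KB=O\Big(\frac{D^2G^2+\sigma^2\log m}{\varepsilon^2}\Big).\tag{5}
$$

Algorithm 1 builds the affine function around a center $u_k\in\mathbb R^d$. We omit the worker index, and initialize $y_0=a_0=0$.

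> **Algorithm 1: Local routine in phase $k$**
>
> 1. Set $p_1=y_{k-1}$. For $t=1,\dots,B$:
>    - Set $x_t=u_k-\lambda(p_t-p_1)$ and $\hat x_t=\Pi(x_t)$, and call the oracle at $\hat x_t$.
>    - Set $g_t=\nabla\ell(\hat x_t;z_t)+2G\frac{x_t-\hat x_t}{\|x_t-\hat x_t\|}$, where $0/0=0$.
>    - Set $p_{t+1}=p_t+(g_t-p_t)/B$.
> 2. Set $y_k=\frac1B\sum_{t=1}^Bp_t$ and $a_k=\frac1B\sum_{t=1}^Bg_t$.
> 3. Return $h_k(w)=\frac1B\sum_{t=1}^B\big[\ell(\hat x_t;z_t)+G\|x_t-\hat x_t\|+\langle g_t,w-x_t\rangle\big]-2\eta\|a_k-a_{k-1}\|^2$.

The framework starts from the uniform vector $q_0$, with $u_1=v_0$ and $s_0=0$. In phase $k$, worker $i$ runs Algorithm 1 with a center $u_k^{(i)}$. An aggregation step, completed before the next phase begins, then determines $q_k\in\Delta_m$ and $f_k\in\mathbb R^d$. These define

$$
w_k=\Pi(v_{k-1}-f_k),\quad v_k=\Pi(v_{k-1}-\eta b_k),\quad s_k=w_k-v_{k-1},\quad u_{k+1}=v_k+s_k.\tag{6}
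$$

The sequences in (6) may be virtual, with workers holding only approximations. We call a run *$\varepsilon_c$-accurate* if the following hold for all $k$ and $i$:

- **(C1)** $q_{k,i}\propto q_{k-1,i}\exp\big((h_k^{(i)}(w_k)+e_{k,i})/\mu\big)$ for some $|e_{k,i}|\le\varepsilon_c$.
- **(C2)** $\|\eta b_k-f_k\|^2\le\frac12\|s_k\|^2+2\eta\varepsilon_c$.
- **(C3)** $G\|u_k^{(i)}-u_k\|\le\varepsilon_c$.

Our first theorem bounds the error together with the total movement

$$
S=\sum_{k=1}^K\Big[\frac{\|s_k\|^2}{8\eta}+\frac\mu2\mathrm{KL}(q_k\|q_{k-1})+2\eta\sum_iq_{k,i}\|a_k^{(i)}-a_{k-1}^{(i)}\|^2\Big].
$$

**Theorem 1.** *Under Assumptions 1–2 and with the parameters (4), there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le\frac32\theta DG$ such that every $\varepsilon_c$-accurate run satisfies*

$$
K\varepsilon_\phi(\bar w)+S\le61\theta DG+\Xi+7K\varepsilon_c.
$$

Both instantiations are based on the maps

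$$
\pi_{k,i}(w)=\frac{q_{k-1,i}\exp(h_k^{(i)}(w)/\mu)}{\sum_jq_{k-1,j}\exp(h_k^{(j)}(w)/\mu)},\qquad F_k(w)=\eta\sum_i\pi_{k,i}(w)a_k^{(i)}.
$$

Evaluating $F_k$ requires one network-wide sum in $\mathbb R^{d+1}$. Each worker stores only its own weight, so no $m$-dimensional vector is sent.

**Gossip instantiation.** For $\theta=\sqrt\Lambda$, the map $F_k$ is $\frac12$-Lipschitz (Lemma 3), and two approximate evaluations per phase suffice.

> **Algorithm 2: GDRO-Gossip**
>
> Initialize $v_0^{(i)}=u_1^{(i)}=v_0$ and $\omega_0^{(i)}=1/m$. In phase $k$, an *evaluation at* $\{x^{(i)}\}$ proceeds as follows.
>
> - Worker $i$ forms $\alpha_i=\omega_{k-1}^{(i)}\exp(h_k^{(i)}(x^{(i)})/\mu)$.
> - The workers run $L$ consensus rounds on the inputs $m\alpha_i\big(1,a_k^{(i)}/(3G)\big)$ and obtain $(Z^{(i)},Y^{(i)})$.
> - Worker $i$ resets $Z^{(i)}$ to $1$ if it is not positive, and sets $F^{(i)}=3\eta GY^{(i)}/Z^{(i)}$.
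>
> For $k=1,\dots,K$:
>
> 1. Each worker runs Algorithm 1 with center $u_k^{(i)}$.
> 2. Evaluate at $\{v_{k-1}^{(i)}\}$, and set $w_k^{(i)}=\Pi(v_{k-1}^{(i)}-F^{(i)})$.
> 3. Evaluate at $\{w_k^{(i)}\}$, and set $v_k^{(i)}=\Pi(v_{k-1}^{(i)}-F^{(i)})$ and $\omega_k^{(i)}=\alpha_i/Z^{(i)}$.
> 4. Set $u_{k+1}^{(i)}=v_k^{(i)}+w_k^{(i)}-v_{k-1}^{(i)}$.
>
> Worker $i$ returns $\bar w^{(i)}=\frac1K\sum_kw_k^{(i)}$.

**Theorem 2.** *Under Assumptions 1–2, run Algorithm 2 with $\theta=\sqrt\Lambda$, a routine of mixing time $\tau$, and $L=\lceil6\tau\ln(8mK)\rceil$. Then $\mathbb E\max_i\varepsilon_\phi(\bar w^{(i)})\le\varepsilon$. The sample complexity is (5), and the number of rounds is*

$$
O\Big(\tau\,\frac{DG\sqrt{\log m}}\varepsilon\,\log\frac{mDG}\varepsilon\Big).
$$

**Tree instantiation.** Flooding from worker 1 builds a spanning tree of depth at most $H$ in $O(H)$ rounds. The root can then evaluate $F_k(w)$ exactly in $2H$ rounds, by broadcasting $w$ and collecting partial sums. Call $f$ *admissible* in phase $k$ if

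$$
w=\Pi(v_{k-1}-f)\quad\text{satisfies}\quad\|F_k(w)-f\|\le\tfrac12\|w-v_{k-1}\|.\tag{7}
$$

The choice $\theta=1$ gives $K=O(DG/\varepsilon)$, but $F_k$ may then have a Lipschitz constant of order $\log m$. To find admissible vectors at constant amortized cost, the root maintains an estimate $M_k$ of the Jacobian of $F_k$. It lies in the convex set
$$\mathcal M=\{M=M^\top\succeq0:\|M\|_F\le\Lambda\}.$$

> **Algorithm 3: GDRO-Tree**
>
> Set $M_1=0$ and $n_0=\lceil(1+\Lambda)\ln(5\Lambda)\rceil$. For $k=1,\dots,K$, writing $v=v_{k-1}$:
>
> 1. Each worker runs Algorithm 1 with center $u_k$.
> 2. The root computes the minimizer $\tilde s$ of $\langle F_k(v),s\rangle+\frac12s^\top(I+M_k)s$ over $s\in\mathcal W-v$. It sets $r=F_k(v+\tilde s)-F_k(v)-M_k\tilde s$.
> 3. If $\|r\|\le\frac12\|\tilde s\|$, the root *accepts*. It sets $f_k=F_k(v)+M_k\tilde s$ and $M_{k+1}=M_k$.
> 4. Otherwise the root *rejects*, and does the following.
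>    - Let $M_{k+1}$ be the Frobenius projection of $M_k+r\tilde s^\top/\|\tilde s\|^2$ onto $\mathcal M$.
>    - From $x_0=v$, iterate $x_{j+1}=\Pi\big(\frac{v+\Lambda x_j-F_k(x_j)}{1+\Lambda}\big)$ for $j=0,\dots,n_0$.
>    - Set $f_k=F_k(x_{n_0})+\Lambda(x_{n_0+1}-x_{n_0})$.
> 5. The root computes $w_k$, evaluates $\eta b_k=F_k(w_k)$, and completes (6). It broadcasts $u_{k+1}$ and the normalizer of $\pi_k(w_k)$. Worker $i$ sets $q_{k,i}=\pi_{k,i}(w_k)$.
>
> Every worker returns $\bar w$.

**Theorem 3.** *Under Assumptions 1–2, Algorithm 3 gives all workers the same model $\bar w$, and $\mathbb E\,\varepsilon_\phi(\bar w)\le\varepsilon$. The sample complexity is (5), and each message contains $d+O(1)$ numbers.*

*(a) For $\theta=\sqrt\Lambda$, the number of rounds is $O(HDG\sqrt{\log m}/\varepsilon)$.*

*(b) For $\theta=1$, the expected number of rounds is*

$$
O\Big(H\Big(\frac{DG}\varepsilon+\log^8m\Big)\Big).
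$$

**Remark.** For $\theta=1$, the workers may instead forward all $m$ affine functions to the root, which then evaluates $F_k$ by itself. This takes $O(H)$ rounds per phase with messages of unrestricted size. With messages of size $d+O(1)$, pipelining takes $O(m)$ rounds per phase. The additive term in (b) thus disappears if message size is unrestricted, and also if $H=\Omega(m)$, as on rings.

## 5 Lower Bound

The lower bound covers a much larger class of algorithms. Workers may share randomness, compute arbitrarily, and send messages of any size. They learn about the losses through at most $Q$ oracle calls each.

To include SemiDec, we also allow a server that knows the entire instance and can contact any worker at any time. We require only that everything it sends, including recipients and timing, can be encoded by a string of $\beta$ bits. The finite budgets $Q$ and $\beta$ affect only the dimension of the hard instance.

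**Theorem 4.** *Fix any connected graph of diameter $H$, any $D,G>0$, and any $Q,\beta$. Let $\varepsilon\le\min\{DG,1\}/256$. For all sufficiently large $d$, there is a distribution over instances satisfying Assumptions 1–2 with the following property. If an algorithm gives some fixed worker expected error at most $\varepsilon$, then its expected number of worker-to-worker rounds is at least*

$$
\frac{H\min\{DG,1\}}{512\,\varepsilon}.
$$

## 6 Discussion of Theoretical Guarantees

First, for fixed $D$ and $G$, Theorems 3 and 4 show that the dimension-free round complexity on every graph is $\Theta(H/\varepsilon)$ when $1/\varepsilon\gtrsim\log^8m$. At lower accuracy, the gap for short messages is at most $O(\sqrt{\log m})$. Since $H=O((\log m)/\sqrt\rho)$ (Chung et al., 1994), Theorem 3 also gives spectral bounds. The gain does not come from the tree alone: with exact tree averaging, the theorems of Bai et al. give $O(H\varepsilon^{-2}\log m)$ rounds.

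Second, the saving costs no additional samples. The bound (5) is always $O((1+DG)^2\varepsilon^{-2}\log m)$, as in Corollaries 1–4 of Bai et al. For convex losses it becomes $O((D^2G^2+\log m)/\varepsilon^2)$, which is their bound under exact consensus. We do not prove this finer dependence on $DG$ when only the risks are convex.

Third, the truncation $\min\{DG,1\}$ in Theorem 4 comes from the normalization $0\le\ell\le1$. Our upper bounds use only that $\ell(w;\cdot)$ ranges over an interval of length one for each $w$. Under this weaker assumption one can take $G_0=G$ in Appendix A.5, and the bounds match in $D$ and $G$ as well.

Finally, our guarantees count rounds and samples in exact arithmetic. In Theorem 3(b), the root also stores a $d\times d$ matrix and solves convex quadratic problems over $\mathcal W$. Theorems 2 and 3(a) need only vector operations and projections onto $\mathcal W$.

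## 7 Conclusion

We have shown that decentralized GDRO can retain the centralized sample complexity with quadratically fewer communication rounds in $1/\varepsilon$. At high accuracy, the resulting bound is optimal on every graph up to a constant factor. It remains open whether the additive polylogarithmic term is necessary for short messages.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- H. Bai, J. Sun, Q. Cheng, Y. Wan, and L. Zhang. Group distributionally robust optimization over decentralized networks. arXiv:2610.29261, 2026a.
- H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026b.
- F. Chung, V. Faber, and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
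- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. NeurIPS, 2020.
- M. Divilkovskiy and A. Gasnikov. Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks. AAAI, 2026.
- N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
- R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation. arXiv:2302.08580, 2023.
- R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient. arXiv:2306.02212, 2023.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
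- A. Koloskova, S. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.
- I. Kuruzov, A. Rogozin, D. Yarmoshik, and A. Gasnikov. The mirror-prox sliding method for non-smooth decentralized saddle-point problems. arXiv:2210.06086, 2022.
- G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
- G. Lan and Z. Zhang. Optimal methods for convex risk-averse distributed optimization. SIAM J. Optim., 2023.
- J. Liu and A. S. Morse. Accelerated linear iterations for distributed averaging. Annual Reviews in Control, 2011.
- Z. Luo, L. Wang, and X. Liu. Beyond finite-sum optimization: A primal-dual method for decentralized finite-max optimization. arXiv:2610.26555, 2026.
- M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. ICML, 2019.
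- S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- M. Solodov and B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 1999.
- T. Soma, K. Gatmiry, and S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv preprint, 2022.
- K. Srivastava, A. Nedić, and D. Stipanović. Distributed min-max optimization in networks. Int. Conf. on Digital Signal Processing, 2011.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- H. Ye, L. Luo, Z. Zhou, and T. Zhang. Multi-consensus decentralized accelerated gradient descent. JMLR, 2023.
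- Y. Yu, S. P. Karimireddy, Y. Ma, and M. Jordan. Scaff-PD: Communication efficient fair and robust federated learning. arXiv:2307.13381, 2023.
- L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. NeurIPS, 2023.
- Z. Zhang, S. Ahmed, and G. Lan. Efficient algorithms for distributionally robust stochastic optimization with discrete scenario support. SIAM J. Optim., 2021.
- P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. JMLR, 2024.

## A Analysis

### A.1 Useful Lemmas

The first lemma collects standard facts.

**Lemma 1.** *Let $p,p'\in\Delta_m$ and $x\in\mathbb R^m$.*

*(a) If $p_i'\propto p_ie^{x_i}$, then $\|p'-p\|_1\le\|x\|_\infty$.*

*(b) We have $\langle p',x\rangle\le\mathrm{KL}(p'\|p)+\ln\sum_ip_ie^{x_i}$ and $\|p'-p\|_1^2\le2\,\mathrm{KL}(p'\|p)$.*

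*(c) If $X$ is a sum of $n$ martingale differences, each conditionally supported on an interval of length $c$, then $\mathbb Ee^{\gamma X}\le e^{\gamma^2nc^2/8}$ for all real $\gamma$.*

For (a), differentiate along $p_i(t)\propto p_ie^{tx_i}$. The derivative has $\ell_1$-norm at most the standard deviation of $x$ under $p(t)$, which is at most $\|x\|_\infty$. Part (b) consists of the Gibbs variational inequality and Pinsker's inequality. Part (c) is Hoeffding's lemma, applied repeatedly.

The next two lemmas are proved in Appendices A.6 and A.7. For worker $i$, summing over all its oracle calls, define
$$\Xi_i=\frac1B\sum_{k,t}\big(R_i(\hat x_{k,t})-\ell(\hat x_{k,t};z_{k,t})\big).$$

**Lemma 2.** *Suppose worker $i$ runs Algorithm 1 with arbitrary centers $u_k$, each chosen before phase $k$. Then $\|a_k\|\le3G$, and for every $w\in\mathcal W$,*

$$
\sum_kh_k(u_k)\ge KR_i(w)-G\Big\|Kw-\sum_ku_k\Big\|+2\eta\sum_k\|a_k-a_{k-1}\|^2-\lambda G^2\Big(\frac12+\frac{18K}B\Big)-\Xi_i.\tag{8}
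$$

*Moreover,*

$$
h_k(w^*)\le R^*+\xi_{k,i}-2\eta\|a_k-a_{k-1}\|^2,\tag{9}
$$

*where $\mathbb E[e^{\gamma\xi_{k,i}}\mid\mathcal F_{k-1}]\le e^{\gamma^2\sigma^2/(8B)}$ for all real $\gamma$, and $\mathcal F_{k-1}$ is the history before phase $k$.*

For $p\in\Delta_m$ and vectors $a=(a^{(i)})_i$, define the covariance matrix
$$C(p,a)=\sum_ip_ia^{(i)}a^{(i)\top}-\bar a\bar a^\top,\qquad \bar a=\sum_ip_ia^{(i)}.$$

**Lemma 3.** *The Jacobian of $F_k$ is $J_k(w)=\frac\eta\mu C(\pi_k(w),a_k)$. It is positive semidefinite, with trace at most $9\Lambda/(40\theta^2)$. If all vectors in $a$ and $a'$ have norm at most $3G$, then*

$$
\|C(p,a)-C(p',a')\|_F\le27G^2\|p-p'\|_1+12G\sum_ip_i\|a^{(i)}-a'^{(i)}\|.\tag{10}
$$

### A.2 The Proof of Theorem 1

We bound the four terms of (3). By (4), we have $K/B\le\theta^2$ and $K\sigma^2/(B\mu^2)\le\Lambda$.

**Term $\mathcal R_h$.** By (6), $w_k-u_k=s_k-s_{k-1}$. Together with (C3), this gives
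$$G\Big\|K\bar w-\sum_ku_k^{(i)}\Big\|\le G\|s_K\|+K\varepsilon_c.$$
Summation by parts and (C3) also give

$$
\sum_k\big(h_k^{(i)}(w_k)-h_k^{(i)}(u_k^{(i)})\big)\ge-3G\|s_K\|-\sum_{k<K}\langle a_{k+1}^{(i)}-a_k^{(i)},s_k\rangle-3K\varepsilon_c.
$$

Add (8) with $w=\bar w$, and use the inequalities
$$\langle x,s\rangle\le2\eta\|x\|^2+\frac{\|s\|^2}{8\eta},\qquad 4G\|s_K\|\le\frac45\lambda G^2+\frac{\|s_K\|^2}{8\eta}.$$
The slope differences are absorbed by the positive sum in (8). Since $\lambda G^2(1.3+18K/B)\le20\theta DG$, we obtain

$$
\mathcal R_h\le20\theta DG+\frac1{8\eta}\sum_k\|s_k\|^2+\Xi_i+4K\varepsilon_c.\tag{11}
$$

**Term $\mathcal R_q$.** Write $c_{k,j}=h_k^{(j)}(w_k)+e_{k,j}$. Taking logarithms in (C1) gives
$$c_{k,i}-\langle q_k,c_k\rangle=\mu\ln\frac{q_{k,i}}{q_{k-1,i}}-\mu\,\mathrm{KL}(q_k\|q_{k-1}).$$
Summing over $k$ and using $\mu\ln m\le\theta DG$,

$$
\mathcal R_q\le\theta DG-\mu\sum_k\mathrm{KL}(q_k\|q_{k-1})+2K\varepsilon_c.\tag{12}
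$$

**Term $\mathcal R_w$.** The two projections in (6) and Young's inequality give

$$
\begin{aligned}
2\langle\eta b_k,v_k-w^*\rangle&\le\|v_{k-1}-w^*\|^2-\|v_k-w^*\|^2-\|v_k-v_{k-1}\|^2,\\
2\langle f_k,w_k-v_k\rangle&\le\|v_k-v_{k-1}\|^2-\|w_k-v_k\|^2-\|s_k\|^2,\\
2\langle\eta b_k-f_k,w_k-v_k\rangle&\le\|\eta b_k-f_k\|^2+\|w_k-v_k\|^2.
\end{aligned}
$$

Add these inequalities, apply (C2), and sum over $k$. Since $D^2/\eta=40\theta DG$,

$$
\mathcal R_w\le40\theta DG-\frac1{4\eta}\sum_k\|s_k\|^2+K\varepsilon_c.\tag{13}
$$

**Term $\mathcal R_*$.** The weights $q_k$ depend on the noise $\xi_k$, so we pass to $q_{k-1}$ by applying Lemma 1(b) with $x=2\xi_k/\mu$. Define
$$\Xi_0=\frac\mu2\sum_k\ln\sum_jq_{k-1,j}e^{2\xi_{k,j}/\mu}.$$
Then (9) yields

$$
\mathcal R_*\le\Xi_0+\frac\mu2\sum_k\mathrm{KL}(q_k\|q_{k-1})-2\eta\sum_{k,j}q_{k,j}\|a_k^{(j)}-a_{k-1}^{(j)}\|^2.\tag{14}
$$

**Noise term and result.** Set $\Xi=2\max\{0,\Xi_0,\Xi_1,\dots,\Xi_m\}$. Adding (11)–(14) proves the claimed inequality.

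It remains to bound $\mathbb E\,\Xi$, and this step does not use (C1)–(C3). Since $q_{k-1}$ is $\mathcal F_{k-1}$-measurable, Lemma 2 and the tower property give
$$\mathbb Ee^{2\Xi_0/\mu}\le e^{K\sigma^2/(2B\mu^2)}\le e^{\Lambda/2}.$$
Lemma 1(c), with $n=KB$ and $c=1/B$, gives the same bound for each $\Xi_i$. Hence $\mathbb Ee^{\Xi/\mu}\le(m+2)e^{\Lambda/2}\le e^{3\Lambda/2}$. Jensen's inequality now gives $\mathbb E\,\Xi\le\frac32\mu\Lambda=\frac32\theta DG$. ∎

### A.3 The Proof of Theorem 2

In each evaluation, let $(Z,Y)$ be the exact mean of the inputs. Thus $Z=\sum_i\alpha_i>0$ and $\|Y\|\le Z$. Define $f_k=3\eta GY/Z$ from the first evaluation of phase $k$, and $q_{k,i}=\alpha_i/Z$ from the second. In the second evaluation, $3\eta GY/Z=\eta b_k$. Let $w_k,v_k,u_k$ be the resulting virtual sequences (6).

**Consensus error.** Put $\zeta=1/(24K^2)$. The squared norms of the inputs sum to at most $2m^2Z^2$. Let $E$ be the event that, in all $2K$ evaluations, every output is within $\zeta Z$ of $(Z,Y)$. By (2), the conditional Markov inequality and a union bound,

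$$
\Pr[E^c]\le2K\cdot\frac{28m^2e^{-L/\tau}}{\zeta^2}\le\frac1{6K}.
$$

On $E$, we have $|\ln(Z^{(i)}/Z)|\le2\zeta$ and $\|Y^{(i)}/Z^{(i)}-Y/Z\|\le4\zeta$.

**Accuracy of the run.** We verify (C1)–(C3) on $E$ with $\varepsilon_c=3K\mu\zeta=\mu/(8K)$. Note that $\eta G^2=\mu/40$ for $\theta=\sqrt\Lambda$. Since $\Pi$ is nonexpansive, induction on $k$ gives

$$
\max\{\|v_k^{(i)}-v_k\|,\|w_k^{(i)}-w_k\|\}\le12k\eta G\zeta\le\frac{\varepsilon_c}{10G}.\tag{15}
$$

This implies (C3).

Next, $|\ln(\omega_{k-1}^{(i)}/q_{k-1,i})|\le2\zeta$. Let $x=v_{k-1}$ in the first evaluation and $x=w_k$ in the second. In both cases,
$$\alpha_i=q_{k-1,i}\exp\big((h_k^{(i)}(x)+e_i)/\mu\big),\qquad |e_i|\le2\mu\zeta+\tfrac3{10}\varepsilon_c\le\varepsilon_c.$$
This proves (C1).

By Lemma 1(a), both $\|f_k-F_k(v_{k-1})\|$ and $\|\eta b_k-F_k(w_k)\|$ are at most $3\eta G\varepsilon_c/\mu$. By Lemma 3, $F_k$ is $\frac12$-Lipschitz. Since $\varepsilon_c\le\mu$,

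$$
\|\eta b_k-f_k\|^2\le\tfrac12\|s_k\|^2+72\eta^2G^2\varepsilon_c^2/\mu^2\le\tfrac12\|s_k\|^2+2\eta\varepsilon_c,
$$

which is (C2).

**Result.** On $E$, Theorem 1 and (15) bound every worker's error by $(61\theta DG+\Xi)/K+8\varepsilon_c$, and $8\varepsilon_c\le\theta DG/K$. Off $E$, every error is at most $2\sqrt2DG$. Therefore

$$
\mathbb E\max_i\varepsilon_\phi(\bar w^{(i)})\le\Big(61+\frac32+1+\frac12\Big)\frac{\theta DG}K\le\varepsilon.
$$

The number of rounds is $2KL$, which has the stated order. ∎

### A.4 The Proof of Theorem 3

By Lemma 3, every $J_k(w)$ lies in $\mathcal M$, and so does every average of these matrices.

#### A.4.1 Admissibility and optimization error

The optimality condition in Step 2 reads
$$v+\tilde s=\Pi(v-F_k(v)-M_k\tilde s).$$
Hence an accepted $f_k$ is admissible. If $\tilde s=0$ then $r=0$, so a rejection implies $\tilde s\ne0$.

Now consider a rejection. The map $x\mapsto\Lambda x-F_k(x)$ is $\Lambda$-Lipschitz, so the iteration in Step 4 is a contraction with factor $\Lambda/(1+\Lambda)$. Let $x^\circ$ be its fixed point, and let $\varrho=\|x^\circ-v\|$. By the choice of $n_0$, both $x_{n_0}$ and $x_{n_0+1}$ lie within $\varrho/(5\Lambda)$ of $x^\circ$.

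The vector
$$v+\Lambda x_{n_0}-F_k(x_{n_0})-(1+\Lambda)x_{n_0+1}=v-f_k-x_{n_0+1}$$
lies in the normal cone of $\mathcal W$ at $x_{n_0+1}$. Thus $w_k=x_{n_0+1}$, and

$$
\|F_k(w_k)-f_k\|\le\Lambda\|x_{n_0+1}-x_{n_0}\|\le\tfrac25\varrho\le\tfrac12\|w_k-v\|.
$$

So $f_k$ is admissible in this case too, and every run is $0$-accurate. Theorem 1 gives

$$
\mathbb E\,\varepsilon_\phi(\bar w)\le\varepsilon,\qquad\mathbb ES\le64\theta DG.\tag{16}
$$

If there are $N_{\rm rej}$ rejections, the number of rounds is $O(H(K+n_0N_{\rm rej}))$. For $\theta=\sqrt\Lambda$, the map $F_k$ is $\frac12$-Lipschitz. By induction, $M_k=0$ and every phase accepts, which proves (a).

#### A.4.2 Variation of the Jacobians

From now on $\theta=1$, so $\eta/\mu=\Lambda/(40G^2)$. Let $U=S/(DG)$, so that $\mathbb EU\le64$ by (16). The definition of $S$ and Pinsker's inequality give

$$
\sum_k\|s_k\|^2\le\frac{D^2U}5,\quad\sum_k\|q_k-q_{k-1}\|_1^2\le4\Lambda U,\quad\sum_{k,i}q_{k,i}\|a_k^{(i)}-a_{k-1}^{(i)}\|^2\le20G^2U.\tag{17}
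$$

Put $J_k^\star=J_k(w_k)=\frac\eta\mu C(q_k,a_k)$ and $J_{K+1}^\star=J_K^\star$. By (10), (17) and the Cauchy–Schwarz inequality,

$$
\sum_{k=1}^K\|J_{k+1}^\star-J_k^\star\|_F\le\Lambda\Big(\frac{27}{40}\sqrt{4K\Lambda U}+\frac3{10}\sqrt{20KU}\Big)\le3\Lambda^{3/2}\sqrt{KU}.\tag{18}
$$

Within a phase, Lemma 1(a) gives $\|\pi_k(w)-\pi_k(w')\|_1\le3\Lambda\|w-w'\|/D$. By (10),

$$
\|J_k(w)-J_k(w')\|_F\le3\Lambda^2\|w-w'\|/D.\tag{19}
$$

We next compare the trial step $\tilde s$ with the final step $s_k$. Their projection conditions give
$$\langle s_k+f_k,\tilde s-s_k\rangle\ge0,\qquad\langle\tilde s+F_k(v)+M_k\tilde s,\,s_k-\tilde s\rangle\ge0.$$
Adding them and using $M_k\succeq0$, we get

$$
\|\tilde s-s_k\|\le\|f_k-F_k(w_k)\|+\|F_k(w_k)-F_k(v)-M_ks_k\|\le(\tfrac12+\Lambda)\|s_k\|.
$$

The last step uses (7), and the fact that two matrices in $\mathcal M$ differ by at most $\Lambda$ in operator norm. The segment from $v$ to $v+\tilde s$ therefore lies within $2\Lambda\|s_k\|$ of $w_k$. By (19), the matrix $\bar J_k=\int_0^1J_k(v+t\tilde s)\,dt$ satisfies

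$$
\|\bar J_k-J_k^\star\|_F\le\chi_k:=6\Lambda^3\|s_k\|/D.\tag{20}
$$

#### A.4.3 Number of rejections

Suppose phase $k$ rejects, and let $e=\tilde s/\|\tilde s\|$. Since $r=(\bar J_k-M_k)\tilde s$, we have $\|(\bar J_k-M_k)e\|>\frac12$. By (20),
$$\|(M_k-J_k^\star)e\|^2\ge\tfrac18-\chi_k^2.$$
Let $M'$ be the updated matrix before projection. Then

$$
M'-J_k^\star=(M_k-J_k^\star)(I-ee^\top)+(\bar J_k-J_k^\star)ee^\top,
$$

and the two summands are orthogonal in the Frobenius inner product. Projection onto $\mathcal M$ cannot increase the distance to $J_k^\star\in\mathcal M$. Hence

$$
\|M_{k+1}-J_k^\star\|_F^2\le\|M_k-J_k^\star\|_F^2-\tfrac18\mathbf 1[\text{phase }k\text{ rejects}]+2\chi_k^2.
$$

This inequality holds trivially in accepting phases. Replacing $J_k^\star$ by $J_{k+1}^\star$ on the left increases that side by at most $4\Lambda\|J_{k+1}^\star-J_k^\star\|_F$. Summing over $k$ and using (17), (18) and (20), we obtain

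$$
\tfrac18N_{\rm rej}\le\Lambda^2+12\Lambda^{5/2}\sqrt{KU}+15\Lambda^6U.
$$

Thus $\mathbb EN_{\rm rej}=O(\Lambda^{5/2}\sqrt K+\Lambda^6)$. Since $n_0\Lambda^{5/2}\sqrt K\le K+n_0^2\Lambda^5$,

$$
K+n_0\,\mathbb EN_{\rm rej}=O\big(K+\Lambda^7\ln^2(5\Lambda)\big)=O(DG/\varepsilon+\log^8m).
$$

This proves (b). ∎

### A.5 The Proof of Theorem 4

Set $n=\lfloor\min\{DG,1\}/(64\varepsilon)\rfloor\ge4$ and $N=(n-2)H$. Take any

$$
d\ge n+128n^3\ln\big(2^{\beta+3}nm(N+1)(Q+1)\big).
$$

**Hard instance.** Let $\mathcal W$ be the ball of radius $r=\sqrt2D$ centered at the origin, which satisfies Assumption 1 with the function $\frac12\|w\|^2$. Put
$$G_0=\min\{G,1/(2r)\},\qquad x_0=r/\sqrt n,\qquad c=x_0/(4n).$$
Draw a uniformly random orthonormal frame $o_1,\dots,o_n$, and write $x_j=\langle o_j,w\rangle$ for $j\ge1$.

Let $\psi$ vanish on $(-\infty,c]$ and have derivative $\min\{1,(s-c)/c\}$ for $s\ge c$. This function is convex, differentiable and $1$-Lipschitz, and $\psi(s)\ge s-3c/2$.

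Choose workers $i_1,i_2$ at distance $H$, and define

$$
R_{i_1}(w)=\frac{G_0}{\sqrt n}\sum_{j\in[n]\text{ odd}}\psi(x_{j-1}-x_j),\qquad R_{i_2}(w)=\frac{G_0}{\sqrt n}\sum_{j\in[n]\text{ even}}\psi(x_{j-1}-x_j).
$$

All other risks are zero, and all oracles are noiseless.

The terms within each sum involve disjoint sets of directions, so the gradients have norm at most $G_0$. All risks are nonnegative and vanish at $x_0\sum_jo_j\in\mathcal W$. They therefore take values in $[0,2rG_0]\subseteq[0,1]$, and Assumption 2 holds with $R^*=0$. If $|x_n|\le c/2$, then

$$
\varepsilon_\phi(w)\ge\frac{G_0}{2\sqrt n}\Big(x_0-\frac c2-\frac{3nc}2\Big)\ge\frac{G_0r}{4n}\ge\frac{\min\{DG,1\}}{8n}\ge8\varepsilon.\tag{21}
$$

**Flow of information.** For $j\ge3$, let $i_j=i_1$ if $j$ is odd and $i_j=i_2$ if $j$ is even. By the triangle inequality, $(j-1)H+\mathrm{dist}(i_j,i)$ is nondecreasing in $j$. Let $\kappa(i,t)$ be the number of indices $j\ge1$ for which it is at most $t$. Then:

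- $\kappa(i',t-1)\le\kappa(i,t)$ if $i'$ equals $i$ or is a neighbor of $i$;
- $\kappa(i_1,t)$ is odd and $\kappa(i_2,t)$ is even;
- $\kappa(i,t)\le n-1$ for $t\le N$.

Call the period between rounds $t$ and $t+1$ *epoch $t$*. Fix the algorithm's random seed and one of the $2^\beta$ server transcripts. Consider the *truncated run* over epochs $0,\dots,N$, defined as follows. The server sends the fixed transcript. In epoch $t$, the oracle of worker $i$ keeps only the terms with $j\le\kappa(i,t)$. A worker halts if it would exceed $Q$ calls or if its behavior is undefined.

By induction on $t$ and the first property, everything worker $i$ does in epoch $t$ of this run depends on the frame only through $o_1,\dots,o_{\kappa(i,t)}$. Given these vectors, each later $o_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For any query or output $w$ of that worker in that epoch, the spherical cap bound gives

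$$
\Pr\big[|\langle o_j,w\rangle|>c/2\big]\le2\exp\Big(-\frac{(d-n)c^2}{8r^2}\Big)=2\exp\Big(-\frac{d-n}{128n^3}\Big).
$$

Take a union bound over transcripts, workers, epochs, the at most $Q+1$ points of a worker in an epoch, and $j$. With probability at least $3/4$, all queries and outputs in all truncated runs satisfy $|x_j|\le c/2$ for every $j>\kappa(i,t)$.

**Result.** Work on this event. By the parity property, each term omitted by an oracle has $j-1>\kappa(i,t)$. Hence $x_{j-1}-x_j\le c$, and both the term and its gradient vanish. Through epoch $N$, the true run therefore coincides with the truncated run for the transcript actually sent. Since $\kappa(i,t)<n$, inequality (21) applies to every model output within $N$ rounds.

By Markov's inequality, the designated worker has error at least $8\varepsilon$ with probability at most $1/8$. So it produces its output within $N$ rounds with probability at most $\frac14+\frac18$. The expected number of rounds is thus at least

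$$
\frac N2\ge\frac{nH}4\ge\frac{H\min\{DG,1\}}{512\,\varepsilon}.\qquad∎
$$

### A.6 The Proof of Lemma 2

We have $\|g_t\|\le3G$. The vectors $p_t$, $y_k$ and $a_k$ are convex combinations of zero and such gradients, so their norms are at most $3G$. In particular, $\|p_{t+1}-p_t\|\le6G/B$.

**Proof of (8).** Within phase $k$,
$$u_k-x_t=\lambda(p_t-p_1),\qquad g_t=p_t+B(p_{t+1}-p_t),\qquad p_{B+1}-p_1=a_k-y_k.$$
Jensen's inequality gives

$$
\frac1B\sum_t\langle p_t,p_t-p_1\rangle\ge\langle y_k,y_k-y_{k-1}\rangle=\tfrac12\big(\|y_k\|^2-\|y_{k-1}\|^2+\|y_k-y_{k-1}\|^2\big).
$$

Expanding squares gives

$$
\sum_t\langle p_{t+1}-p_t,p_t-p_1\rangle=\tfrac12\|a_k-y_k\|^2-\tfrac12\sum_t\|p_{t+1}-p_t\|^2\ge\tfrac12\|a_k-y_k\|^2-\frac{18G^2}B.
$$

Let $A_1=\sum_k\|a_k-y_k\|^2$ and $A_2=\sum_k\|y_k-y_{k-1}\|^2$. We have
$$a_k-a_{k-1}=(a_k-y_k)+(y_k-y_{k-1})-(a_{k-1}-y_{k-1})$$
and $a_0=y_0$. Minkowski's inequality therefore yields
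$$\sum_k\|a_k-a_{k-1}\|^2\le(2\sqrt{A_1}+\sqrt{A_2})^2\le5(A_1+A_2).$$
Combining these bounds and using $\lambda/10=4\eta$,

$$
\frac1B\sum_{k,t}\langle g_{k,t},u_k-x_{k,t}\rangle\ge\frac\lambda2\|y_K\|^2+4\eta\sum_k\|a_k-a_{k-1}\|^2-\frac{18\lambda G^2K}B.\tag{22}
$$

Let $x_{\rm av}$ and $\hat x_{\rm av}$ be the averages of all $x_{k,t}$ and all $\hat x_{k,t}$. Then $Kx_{\rm av}=\sum_ku_k-\lambda y_K$. Since $R_i$ is convex and $G$-Lipschitz on $\mathcal W$,

$$
\begin{aligned}
\frac1B\sum_{k,t}\big[R_i(\hat x_{k,t})+G\|x_{k,t}-\hat x_{k,t}\|\big]
&\ge K\big[R_i(\hat x_{\rm av})+G\|x_{\rm av}-\hat x_{\rm av}\|\big]\\
&\ge K\big[R_i(w)-G\|w-x_{\rm av}\|\big]\\
&\ge KR_i(w)-G\Big\|Kw-\sum_ku_k\Big\|-\lambda G\|y_K\|.
\end{aligned}
$$

Add this to (22), and use $\frac\lambda2\|y_K\|^2-\lambda G\|y_K\|\ge-\lambda G^2/2$. Subtracting $\Xi_i$ and the penalty terms in the definition of $h_k$ gives (8).

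**Proof of (9).** The projection inequality $\langle x_t-\hat x_t,w^*-\hat x_t\rangle\le0$ and the bound $\|\nabla\ell\|\le G$ imply

$$
G\|x_t-\hat x_t\|+\langle g_t,w^*-x_t\rangle\le\langle\nabla\ell(\hat x_t;z_t),w^*-\hat x_t\rangle.
$$

Thus the $t$-th bracket in $h_k(w^*)$ is at most
$$V_t=\ell(\hat x_t;z_t)+\langle\nabla\ell(\hat x_t;z_t),w^*-\hat x_t\rangle.$$
This variable lies in an interval of length $1+4\sqrt2DG\le1+6DG$. By convexity of $R_i$, its conditional mean is at most $R_i(w^*)\le R^*$.

If the losses are convex, replace $V_t$ by its upper bound $\ell(w^*;z_t)\in[0,1]$, whose conditional mean is also at most $R^*$. In either case, let $\xi_{k,i}$ be the average of the conditionally centered variables $V_t$ over the phase. Then (9) holds, and Lemma 1(c) with $n=B$ and $c=\sigma/B$ gives the moment bound. ∎

### A.7 The Proof of Lemma 3

Differentiating $\pi_k$ gives the formula for $J_k$. A covariance matrix of vectors of norm at most $3G$ is positive semidefinite, with trace at most $9G^2$. The trace bound follows because $9\eta G^2/\mu=9\Lambda/(40\theta^2)$.

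For (10), let $A=\sum_ip_i\|a^{(i)}-a'^{(i)}\|$. We use the inequality
$$\|xx^\top-yy^\top\|_F\le(\|x\|+\|y\|)\|x-y\|.$$
It shows that the two second-moment matrices differ by at most $9G^2\|p-p'\|_1+6GA$. The two means differ by at most $3G\|p-p'\|_1+A$, so their outer products differ by at most $18G^2\|p-p'\|_1+6GA$. Adding the two bounds proves (10). ∎
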